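# Exact conditions on the weights of an iterative method with freely varying inner steps for equilibrium problems, variational inequalities, and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bnouhachem and Chen proved strong convergence of an iterative method for equilibrium, variational inequality and fixed point problems in Hilbert space, assuming that five parameter sequences have bounded variation. We remove this assumption from all five. We also allow the equilibrium and projection steps to be replaced by any uniformly strongly quasi-nonexpansive sequence with a demiclosedness property. For this class of methods we determine exactly which viscosity weights $\alpha_n$ give convergence for all data. In finite dimension at least two, the answer is Halpern's conditions together with a condition on exponential sums. In infinite dimension, exactly one more condition is required: on late intervals of bounded weight, sets with a bounded sum of reciprocal gaps must have negligible weight. This condition cannot be omitted even for the original method with fixed operators and convergent step sizes. It is automatic if $\alpha_n=O(n^{-a})$ with $a>1/2$, and the threshold $1/2$ cannot be lowered.

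## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F_1:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $D:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$F_1(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write GMEP for its solution set. A special case is the variational inequality for $A:C\to H$,
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$
with solution set $VI(C,A)$. Unless stated otherwise, $D$ is $\theta$-inverse strongly monotone, that is, $\langle Dx-Dy,x-y\rangle\ge\theta\|Dx-Dy\|^2$, and $A$ is $\theta'$-inverse strongly monotone, with $\theta,\theta'>0$.

Let $S,T:C\to C$ be nonexpansive, let $F:C\to H$ be Lipschitzian and $\eta$-strongly monotone, and let $U:C\to H$ be $\tau$-Lipschitzian. With $T_r$ denoting the resolvent of $F_1$ and $\varphi$, Bnouhachem and Chen [1] studied the method
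$$\begin{aligned}
u_n&=T_{r_n}(x_n-r_nDx_n),\qquad z_n=P_C[u_n-\lambda_nAu_n],\\
y_n&=\beta_nSx_n+(1-\beta_n)z_n,\\
x_{n+1}&=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big].
\end{aligned}\tag{1.3}$$
They proved strong convergence to the solution $x^*\in\Omega$ of the hierarchical problem
$$\langle\rho Ux^*-\mu Fx^*,x-x^*\rangle\le0,\quad\forall x\in\Omega,\tag{1.4}$$
where $\Omega=\mathrm{GMEP}\cap VI(C,A)\cap\operatorname{Fix}(T)\neq\emptyset$. Their hypotheses include $\gamma_n\to0$, $\beta_n=o(\alpha_n)$, and bounded variation of each of $\alpha_n,\beta_n,\gamma_n,r_n,\lambda_n$. Karahan [3] treated the same problems for a nearly nonexpansive mapping.

Method (1.3) contains Halpern's iteration $x_{n+1}=\alpha_nw+(1-\alpha_n)Tx_n$, for which $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary [4]. The sufficient conditions of Wittmann [5], Xu [6], and Cho, Kang and Zhou [7] add a restriction on $|\alpha_{n+1}-\alpha_n|$. Suzuki [8] compared such conditions and improved the necessary ones. No restriction on the variation is needed when $T$ is averaged [9]. For sequences of mappings, see Aoyama and Kimura [10]. Recently, oscillating equilibrium parameters were allowed in a scheme built on $W$-mappings [11], and vanishing ones when $T$ is strongly quasi-nonexpansive [12].

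Here $T$ is an arbitrary nonexpansive mapping, and the step that precedes it may change freely within the following class. Conditions of this type are standard; compare [13].

**Definition 1.1** Let $K\subset C$ be nonempty, closed and convex. Mappings $R_n:C\to C$ are *admissible for $K$* if

- (R1) there is $\kappa>0$ such that $\|R_nx-q\|^2\le\|x-q\|^2-\kappa\|x-R_nx\|^2$ for all $n$, $x\in C$ and $q\in K$;
- (R2) whenever $n_i\to\infty$, $\xi_i\rightharpoonup\xi$ and $\xi_i-R_{n_i}\xi_i\to0$, we have $\xi\in K$.

For a finite set $E=\{s_1<\dots<s_m\}$ of indices, put
$$\alpha(E)=\sum_{n\in E}\alpha_n,\qquad \operatorname{cap}(E)=\sum_{i=1}^{m-1}\frac1{s_{i+1}-s_i}.$$
A *window sequence* is a sequence of finite integer intervals $J_k$ with $\min J_k\to\infty$ and $\alpha(J_k)\le1$. We consider three conditions on the weights.

- (W1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (W2) $\sum_{n\in J_k}\alpha_n\zeta^n\to0$ for every window sequence and every complex $\zeta\ne1$ with $|\zeta|=1$.
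- (W3) $\alpha(E_k)\to0$ for every window sequence and all $E_k\subset J_k$ with $\sup_k\operatorname{cap}(E_k)<\infty$.

We replace $z_n$ in (1.3) by $R_nx_n$. In infinite dimension, the resulting method converges for all admissible $\{R_n\}$ and all other data if and only if (W1)–(W3) hold. In finite dimension at least two, the exact conditions are (W1) and (W2). These are Theorems 3.1 and 3.2, and the theorem of [1] follows in Corollary 4.1.

Condition (W2) is the obstruction given by plane rotations. The main point of the paper is the second obstruction (W3), which no finite-dimensional example detects. Its necessity is proved for the whole admissible class. For (1.3) itself, with fixed operators, Theorem 4.1 shows that (W1) and (W2) do not suffice, even when $r_n\to1$ and $\lambda_n$ is constant.

The convergence proof uses the averaging of distance inequalities behind Baillon's ergodic theorem [14] and the spectral argument for weighted linear ergodic theorems [15]. The counterexamples borrow two devices: nonexpansive extension from prescribed points, as in Genel and Lindenstrauss [16], and turning a vector through many small angles at little cost, as in Hundal [17].

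## 2 Preliminaries

We first state the known results that we use, and then prove three auxiliary lemmas.

**Assumption 2.1** The function $\varphi$ is convex and lower semicontinuous. For all $x,y,z\in C$:

- (A1) $F_1(x,x)=0$;
- (A2) $F_1(x,y)+F_1(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F_1(tz+(1-t)x,y)\le F_1(x,y)$;
- (A4) $F_1(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $\Theta(x,y)=F_1(x,y)+\varphi(y)-\varphi(x)$ then satisfies (A1)–(A4) too.

**Lemma 2.1** [18] *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that $\Theta(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2**

1. [19] *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $\xi_i\rightharpoonup\xi$ and $\xi_i-T\xi_i\to0$, then $T\xi=\xi$.*
2. (Kirszbraun–Valentine [19]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*
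3. (Herglotz [20]) *A real symmetric positive semidefinite Toeplitz matrix $(\Gamma_{ij})_{i,j\ge0}$ has the form $\Gamma_{ij}=\int\zeta^{i-j}\,d\nu$, with $\nu$ a finite positive measure on the unit circle.*
4. [21] *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

**Lemma 2.3** *Let $K=\mathrm{GMEP}\cap VI(C,A)\ne\emptyset$. If $r_n$ and $\lambda_n$ stay in compact subintervals of $(0,2\theta)$ and $(0,2\theta')$, then $R_n=P_C(I-\lambda_nA)T_{r_n}(I-r_nD)$ is admissible for $K$.*

*Proof* Put $Q_r=T_r(I-rD)$, so that $\operatorname{Fix}(Q_r)=\mathrm{GMEP}$. Adding the inequalities that define $u=Q_rx$ and $u'=Q_sx'$ gives
$$\Big\langle\frac{x-u}r-\frac{x'-u'}s,\,u-u'\Big\rangle\ge\langle Dx-Dx',u-u'\rangle.\tag{2.1}$$
With $e=(x-u)-(x'-u')$, the right side is at least $-\|e\|^2/(4\theta)$. For $r=s$ we obtain
$$\|u-u'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\theta}\Big)\|e\|^2.\tag{2.2}$$
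For $x=x'$, put $a=x-Q_rx$ and $b=x-Q_sx$. Then (2.1) gives $\|b\|^2/s\le(1/r+1/s)\|a\|\|b\|$, so
$$\|x-Q_sx\|\le2\|x-Q_rx\|\quad\text{for }s\le r.\tag{2.3}$$
These estimates also apply to $P_C(I-\lambda A)$, which corresponds to $\Theta=0$. Hence $K$ is closed and convex, and for some $\kappa_0>0$,
$$\|R_nx-q\|^2\le\|x-q\|^2-\kappa_0\big(\|x-Q_{r_n}x\|^2+\|Q_{r_n}x-R_nx\|^2\big),\quad q\in K.$$
This gives (R1). In the situation of (R2), it shows that both partial residuals tend to zero. By (2.3), so do the residuals with the fixed steps $\inf r_n$ and $\inf\lambda_n$. Lemma 2.2(1) gives $\xi\in K$. ∎

Any choice of subintervals of a window sequence is again a window sequence. Limits valid for all window sequences are therefore uniform over subintervals.

**Lemma 2.4** *Assume (W2) and $0\le\gamma_n\le\bar\gamma<1$. Put*
$$g_n(\zeta)=\gamma_n+(1-\gamma_n)\zeta,\qquad P_{n,m}=\prod_{i=n+1}^mg_i.$$
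*If $\{J_k\}$ is a window sequence, $|\zeta|=1$ and $\zeta\ne1$, then $\sum_{n\in J_k}\alpha_nP_{n,\max J_k}(\zeta)\to0$.*

*Proof* Write $P_{n,m}(\zeta)=\zeta^{m-n}\pi_n$, where $\pi_n=\prod_{i=n+1}^mq_i$ and $q_i=1-\gamma_i+\gamma_i\bar\zeta$. We have
$$|1-q_i|=\gamma_i|1-\zeta|,\qquad1-|q_i|^2=\gamma_i(1-\gamma_i)|1-\zeta|^2.$$
Thus $|1-q_i|\le M_\zeta(1-|q_i|)$ with $M_\zeta=2/((1-\bar\gamma)|1-\zeta|)$. It follows that $|\pi_n-\pi_{n-1}|\le M_\zeta(|\pi_n|-|\pi_{n-1}|)$, so $\pi_n$ has total variation at most $M_\zeta$. Summation by parts and (W2) at $\bar\zeta$ finish the proof. ∎

**Lemma 2.5** *Let $\alpha_n\to0$, let $\{J_k\}$ be a window sequence, and let $\varepsilon_n\ge0$ satisfy $\sup_k\sum_{J_k}\varepsilon_n^2<\infty$. Then $\sum_{J_k}\alpha_n\varepsilon_n\to0$. If (W3) holds and $\{d_n\}$ is bounded with $d_{n+1}\le d_n+\varepsilon_n$, then*
$$\sum_{n\in J_k}\alpha_n|d_{n+1}-d_n|\to0.$$

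*Proof* The first assertion follows from the Cauchy–Schwarz inequality, since $\sum_{J_k}\alpha_n^2\le\max_{J_k}\alpha_n$.

For the second, fix $\delta>0$ and an integer $q$ with $q\delta\ge1+\sup d_n-\inf d_n$. Let
$$E_k=\{n\in J_k:d_n-d_{n+1}\ge\delta\}=\{s_1<s_2<\cdots\}.$$
Each interval $[s_i,s_{i+q})$ contains $q$ such drops, so the sum of $\varepsilon_n$ over it is at least $1$. Hence
$$\frac1{s_{i+q}-s_i}\le\sum_{s_i\le n<s_{i+q}}\varepsilon_n^2.$$
Sorting the $s_i$ by the residue of $i$ modulo $q$ splits $E_k$ into $q$ sets on which cap is bounded uniformly in $k$. By (W3), $\alpha(E_k)\to0$. On $J_k\setminus E_k$ we have $|d_{n+1}-d_n|\le\delta+\varepsilon_n$. The upper limit of the sum in question is therefore at most $\delta$. ∎

## 3 The proposed method and some properties

Let $S,T,F,U$ be as in Section 1, with $\mu>0$, $\rho\ge0$ and $\rho\tau<\mu\eta$. Let $\{R_n\}$ be admissible for $K$, and assume that $\Omega=K\cap\operatorname{Fix}(T)\ne\emptyset$. Since $\mu F-\rho U$ is Lipschitzian and strongly monotone, (1.4) has a unique solution $x^*\in\Omega$.

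**Algorithm 3.1** Starting from any $x_0\in C$, compute
$$\begin{aligned}
y_n&=\beta_nSx_n+(1-\beta_n)R_nx_n,\\
x_{n+1}&=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big],
\end{aligned}$$
where $\alpha_n,\beta_n,\gamma_n\in[0,1)$ and

- (a) $\sup_n\gamma_n<1$;
- (b) $\sum_{n\in J_k}\beta_n\to0$ for every window sequence.

**Remark 3.1** By Lemma 2.3, the algorithm includes (1.3) with arbitrary step sizes in compact subintervals of $(0,2\theta)$ and $(0,2\theta')$. Condition (b) holds if $\beta_n=o(\alpha_n)$ or $\sum\beta_n<\infty$. The mappings $R_n$ need not be continuous.

In Lemmas 3.1–3.3 we assume (W1), (W2), and either (W3) or $\dim H<\infty$. We move the origin to $x^*$ and put
$$w=\rho U(0)-\mu F(0),\qquad G_n=\gamma_nI+(1-\gamma_n)TR_n.$$
Thus $\langle w,q\rangle\le0$ for $q\in\Omega$. The letter $M$ denotes constants independent of $n$ and $k$. By (W1), a tail of the index set splits into consecutive intervals of weight between $1/2$ and $1$, which we call *blocks*.

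**Lemma 3.1** *The sequence $\{x_n\}$ is bounded. For some $\sigma>0$ and all large $n$,*
$$\|x_{n+1}\|^2\le(1-\sigma\alpha_n)\|x_n\|^2+2\alpha_n\langle w,x_{n+1}\rangle+M\beta_n,\tag{3.1}$$
$$\|x_{n+1}-G_nx_n\|\le M(\alpha_n+\beta_n).\tag{3.2}$$

*Proof* Fix $0<\sigma<\mu\eta-\rho\tau$. If $L_F$ is a Lipschitz constant of $F$, then $I-t\mu F$ has Lipschitz constant $(1-2t\mu\eta+t^2\mu^2L_F^2)^{1/2}$. For small $t\ge0$ this is at most $1-t(\sigma+\rho\tau)$.

Take $t=\alpha_n/(1-\gamma_n)$ and use $\|Ty_n\|\le\|x_n\|+\beta_n\|S0\|$. For large $n$ we can then write $x_{n+1}=P_C[a_n+\alpha_nw]$, where
$$\|a_n\|\le(1-\sigma\alpha_n)\|x_n\|+\beta_n\|S0\|.$$
Across a block, $\|x_n\|$ is thus multiplied by at most $e^{-\sigma/2}$ and increased by at most a constant. Inside a block it increases by at most a constant. This proves boundedness.

Since $0\in C$, we have $\|x_{n+1}\|^2\le\langle a_n+\alpha_nw,x_{n+1}\rangle$. Hence $\|x_{n+1}\|^2\le\|a_n\|^2+2\alpha_n\langle w,x_{n+1}\rangle$, which gives (3.1). Finally, (3.2) follows from $G_nx_n\in C$ and $\|Ty_n-TR_nx_n\|\le\beta_n\|Sx_n-R_nx_n\|$. ∎

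**Lemma 3.2** *Let $\{J_k\}$ be a window sequence and $\varepsilon_n=\|x_{n+1}-Tx_n\|+\|x_n-R_nx_n\|$. For fixed integers $i,j$ and fixed $q\in\Omega$:*

1. *the total variation of $n\mapsto\|x_{n+j}-q\|^2$ on $J_k$ is bounded in $k$;*
2. *$\sum_{J_k}\varepsilon_{n+j}^2$ is bounded in $k$, and $\sum_{J_k}\alpha_n\varepsilon_{n+j}\to0$;*
3. *$\sum_{J_k}\alpha_n\big|\langle x_{n+i+1},x_{n+j+1}\rangle-\langle x_{n+i},x_{n+j}\rangle\big|\to0$.*

*Proof* A fixed shift changes the unweighted sums by a bounded amount, so for the bounds in (1) and (2) we take $j=0$. By (3.2),
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+M(\alpha_n+\beta_n).$$
A bounded sequence with bounded upward variation has bounded total variation. This gives (1).

Next, (R1) yields
$$\|G_nx\|^2\le\|x\|^2-(1-\gamma_n)\kappa\|x-R_nx\|^2-\gamma_n(1-\gamma_n)\|x-TR_nx\|^2,$$
while $\|G_nx-Tx\|\le\gamma_n\|x-TR_nx\|+\|x-R_nx\|$. By (a) and (3.2),
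$$\varepsilon_n^2\le M_1(\|x_n\|^2-\|x_{n+1}\|^2)+M_2(\alpha_n+\beta_n).$$
Summation and Lemma 2.5 give (2).

For (3), put $d_n=\|x_{n+i}-x_{n+j}\|$. By polarization and (1), it suffices to prove
$$\sum_{J_k}\alpha_n|d_{n+1}-d_n|\to0.\tag{3.3}$$
Since $T$ is nonexpansive, $d_{n+1}\le d_n+\varepsilon_{n+i}+\varepsilon_{n+j}$. Under (W3), Lemma 2.5 gives (3.3).

Suppose instead that $\dim H<\infty$, and fix $\delta>0$. We claim that there is an integer $L\ge1$ such that, for large $n$,
$$|d_{n+1}-d_n|\ge\delta\quad\Longrightarrow\quad\sum_{|l|\le L}\varepsilon_{n+l}\ge1/L.$$
Otherwise, a diagonal argument gives a bounded sequence $(\xi_l)_{l\in\mathbb Z}$ in $C$ with $\xi_{l+1}=T\xi_l$ and $\|\xi_{i+1}-\xi_{j+1}\|\ne\|\xi_i-\xi_j\|$. But $T$ maps the compact closure of this sequence onto itself, contrary to Lemma 2.2(4). The claim and (2) give (3.3). ∎

**Lemma 3.3** *For every window sequence, all weak cluster points of $\sum_{n\in J_k}\alpha_nx_{n+1}$ belong to $\Omega$.*

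*Proof* Let $v_0$ be such a point. After passing to a subsequence, the limits
$$v_j=\operatorname*{w-lim}_k\sum_{J_k}\alpha_nx_{n+1+j},\qquad\Gamma_{ij}=\lim_k\sum_{J_k}\alpha_n\langle x_{n+1+i},x_{n+1+j}\rangle$$
exist for all $i,j\ge0$. By Lemma 3.2(3), $\Gamma$ is a Toeplitz matrix. Let $\nu$ be its measure from Lemma 2.2(3), and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. For a real polynomial $f=\sum f_j\zeta^j$, put $Vf=\sum f_jv_j$. Since $\alpha(J_k)\le1$,
$$\|Vf\|^2\le\lim_k\sum_{J_k}\alpha_n\Big\|\sum_jf_jx_{n+1+j}\Big\|^2=\|f\|_\nu^2.\tag{3.4}$$
Let $\mathcal P$ be the set of polynomials with nonnegative coefficients and $f(1)\le1$.

First, we show that $Vf\in K$ for $f\in\mathcal P$. Fix $a\in H$ with $h=\sup_K\langle a,\cdot\rangle<\infty$, and fix $\delta>0$. By (R2), $\langle a,x_n\rangle\le h+\delta$ whenever $n$ is large enough and $\varepsilon_n$ is small enough. As $h\ge0$, Lemma 3.2(2) gives $\langle a,v_j\rangle\le h+\delta$. Separation yields $v_j\in K$. Since $0\in K$, also $Vf\in K$.

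Next, define
$$\Phi(x,f)=\|x\|^2-2\langle x,Vf\rangle+\|f\|_\nu^2.$$
By (3.4) this quadratic form is nonnegative, and hence jointly convex. For $x\in C$, square the inequality
$$\|x_{n+2+j}-Tx\|\le\|x_{n+1+j}-x\|+\varepsilon_{n+1+j}$$
and sum over $J_k$ with weights $\alpha_n$. Add $\|Tx\|^2\le\|x\|^2$ with weight $1-\alpha(J_k)$. Lemma 3.2 gives, in the limit,
$$\|Tx\|^2-2\langle Tx,v_{j+1}\rangle\le\|x\|^2-2\langle x,v_j\rangle.$$
Convex combinations of these inequalities and $\|Tx\|^2\le\|x\|^2$ give
$$\Phi(Tx,\zeta f)\le\Phi(x,f),\quad f\in\mathcal P.\tag{3.5}$$
Also $\Phi(R_nx,f)\le\Phi(x,f)$, because $Vf\in K$. Joint convexity now yields $\Phi(G_nx,g_nf)\le\Phi(x,f)$. By (3.2), uniformly in $f\in\mathcal P$,
$$\Phi(x_{n+1},g_nf)\le\Phi(x_n,f)+M(\alpha_n+\beta_n).\tag{3.6}$$

The polynomials $c_N=(1+\zeta+\dots+\zeta^{N-1})/N$ and $\zeta c_N$ both converge in $L^2(\nu)$ to the indicator $\chi$ of $\{1\}$. By (3.4), $Vc_N$ and $V(\zeta c_N)$ have a common strong limit $\bar v\in K$, and
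$$\|Vf-s\bar v\|\le\|f-s\chi\|_\nu\tag{3.7}$$
for all real $s$ and real polynomials $f$. Taking $f=c_N$ in (3.5) and letting $N\to\infty$ gives $\|Tx-\bar v\|\le\|x-\bar v\|$. With $x=\bar v$, this shows that $\bar v\in\Omega$.

By Lemma 3.2(1) with $q=0$ and $q=\bar v$, the sequence $\langle x_n,\bar v\rangle$ has bounded variation on the windows and their fixed shifts. Since $\alpha_n\to0$, the number $\langle v_j,\bar v\rangle$ does not depend on $j$. Hence
$$\langle\bar v,v_0-\bar v\rangle=0.\tag{3.8}$$

It remains to prove that $v_0=\bar v$. For an interval $I\subset J_k$, put
$$\omega(I)=\sum_{i\in I}\Big(\big|\|x_{i+1}\|^2-\|x_i\|^2\big|+|\langle x_{i+1}-x_i,\bar v\rangle|+\alpha_i+\beta_i\Big).$$
Then $\omega(J_k)\le M$. Let $m=\max I$, $n\in I$ and $t\in(0,1]$. Iterating (3.6) from the constant polynomial $t$ gives
$$\Phi(x_{m+1},tP_{n,m})\le\Phi(x_{n+1},t)+M\omega(I).$$
Expand both sides and divide by $2t$. With $M$ independent of $t$ and $I$, we get
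$$\langle x_{n+1},v_0-\bar v\rangle\le\langle x_{m+1},VP_{n,m}-\bar v\rangle+Mt+\frac Mt\,\omega(I).\tag{3.9}$$

Fix an integer $Q\ge1$. For large $k$, split $J_k$ into at most $Q+1$ intervals $I$ with $\alpha(I)\le2/Q$. Since $P_{n,m}(1)=1$, Lemma 2.4, dominated convergence and (3.7) show that
$$\sum_{n\in I}\alpha_n(VP_{n,\max I}-\bar v)\to0$$
in norm, uniformly over these intervals. Multiply (3.9) by $\alpha_n$, sum over $J_k$, and let $k\to\infty$:
$$\langle v_0,v_0-\bar v\rangle\le Mt+\frac M{tQ}.$$
Let $Q\to\infty$ and then $t\to0$. Together with (3.8), this gives $\|v_0-\bar v\|^2\le0$. ∎

**Theorem 3.1** *Assume (W1), (W2), and either (W3) or $\dim H<\infty$. Then the sequence of Algorithm 3.1 converges strongly to the solution $x^*$ of (1.4).*

*Proof* By Lemma 3.3, $\limsup_k\sum_{J_k}\alpha_n\langle w,x_{n+1}\rangle\le0$ for every window sequence. Iterate (3.1) from the first index $a$ of a block to any index $m$ of that block. The resulting weights $\pi_n=\prod_{i=n+1}^m(1-\sigma\alpha_i)$ are nonnegative and increase to $\pi_m=1$. Hence $\sum_{n=a}^m\pi_n\alpha_n\langle w,x_{n+1}\rangle$ is a convex combination of the sums $\sum_{n=j}^m\alpha_n\langle w,x_{n+1}\rangle$. Using (b), we obtain
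$$\|x_{m+1}\|^2\le e^{-\sigma\alpha([a,m])}\|x_a\|^2+o(1)$$
as $a\to\infty$, uniformly in $m$. For a full block the factor is at most $e^{-\sigma/2}$. Thus $x_a\to0$ along the first indices of the blocks, and the same estimate then gives $x_n\to0$. ∎

We now prepare the converse. We use the data $F=S=I$, $\mu=\rho=1$, $U\equiv w\in C$ and $\beta_n=\gamma_n=0$. Algorithm 3.1 becomes
$$x_{n+1}=\alpha_nw+(1-\alpha_n)TR_nx_n,\qquad x^*=P_\Omega w.\tag{3.10}$$
The aim is to construct approximate orbits of $TR_n$ that have constant norm and correlate with $w$ at prescribed times.

Let $\dim H=\infty$. Let $E_1,E_2,\dots$ be finite sets of indices, each with at least two elements, such that $\max E_k+1<\min E_{k+1}$. Put
$$N_k=\max E_k-\min E_k,\quad L_0=1,\quad L_k=2N_kL_{k-1},\quad t_k=3(L_0+\dots+L_{k-1}).$$
The numbers $L_{k-1}$ and $t_k$ depend only on $E_1,\dots,E_{k-1}$. We assume that all gaps of $E_k$ exceed $t_k$.

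Identify a closed subspace of $H$ with $H_0\oplus H_1\oplus\cdots$, where
$$H_0=L^2(0,\infty),\qquad H_k=L^2(3k,\infty)\oplus\ell^2\quad(k\ge1).$$
Let $\iota_k:L^2(0,\infty)\to H$ be the isometry that places the restriction of a function to $(0,3k)$ in $H_0$ and its restriction to $(3k,\infty)$ in $H_k$.

Define $\ell(0)=0$ and $\ell(t+1)=\ell(t)+1/L_j$ when $3j\le\ell(t)<3j+3$. Then $\ell$ takes every nonnegative integer value, and $\ell(t_k)=3k$. Put $\ell_k(t)=\ell(t)$ for $t\le t_k$, and $\ell_k(t)=3k+(t-t_k)/L_{k-1}$ for $t\ge t_k$. The increments of $\ell$ and of $\ell_k$ are nonincreasing. For $k\ge1$ we use three families of unit vectors:

- $p_t^k=\iota_k1_{[\ell_k(t),\ell_k(t)+1]}$ for integers $t\ge0$. Here $p_0^k=p:=1_{[0,1]}\in H_0$, and $p_t^k\in H_k$ for $t\ge t_k$.
- $o_i^k=1_{[3k+i/L_k,\,3k+1+i/L_k]}\in H_0$ for $0\le i\le N_k$.
- $e_j^k$ for $j\ge1$, the standard basis of the copy of $\ell^2$ in $H_k$. We also set $e_0^k=p$.

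All inner products between these vectors are nonnegative.

**Lemma 3.4** *There is a nonexpansive $T_0:H\to H$ with $T_00=0$ such that*
$$T_0\big(2o_i^k+c\,p_t^k+s\,e_j^k\big)=2o_{i+1}^k+c\,p_{t+1}^k+s\,e_{j-1}^k\tag{3.11}$$
*whenever $0\le i<N_k$, $j\ge1$, $c,s\ge0$, $c^2+s^2=1$, and $s=0$ if $t<t_k$. Moreover, $\langle p,q\rangle\le0$ for all $q\in\operatorname{Fix}(T_0)$.*

*Proof* Every argument and every value in (3.11) has norm $\sqrt5$. We show that the inner product of two arguments never exceeds that of their values. The assignment, together with $0\mapsto0$, is then well defined and nonexpansive, and Lemma 2.2(2) extends it.

Expand the inner product term by term. A term that is initially zero cannot decrease. This disposes of all terms containing an $e$, except $\langle e_j^k,e_j^k\rangle$, which stays equal to $1$. It also disposes of $\langle o_i^k,o_{i'}^l\rangle$ for $k\ne l$, and of $\langle o_i^k,p_{t'}^l\rangle$ for $l\le k$. The terms $\langle o_i^k,o_{i'}^k\rangle$ are unchanged. The terms
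$$\langle p_t^k,p_{t'}^k\rangle=(1-|\ell_k(t)-\ell_k(t')|)_+$$
do not decrease, since $\ell_k$ has nonincreasing increments.

Two kinds of terms remain, both with $k<l$. Put $a=\ell_k(t)$, $a'=\ell_l(t')$ and $\delta=1/L_{k-1}$. The first kind is
$$\langle o_i^k,p_{t'}^l\rangle=(1-|3k+i/L_k-a'|)_+.\tag{3.12}$$
If $a'<3k$, then $a'$ advances by at least $\delta\ge1/L_k$ without passing $3k$. If $3k\le a'<3k+3$, both intervals advance by $1/L_k$. If $a'\ge3k+3$, the term is zero. So (3.12) never decreases.

The second kind is $\langle p_t^k,p_{t'}^l\rangle$, which is the length of
$$[a,a+1]\cap[a',a'+1]\cap(0,3k).$$
It is zero if $\max(a,a')\ge3k$, so assume $a,a'<3k$. Both positions then follow $\ell$ during this step. If $\min(a,a')<3k-1$, the cutoff at $3k$ has no effect before or after the step, and the length does not decrease.

Otherwise $a,a'\in[3k-1,3k)$, and the length decreases by exactly $\delta$. In this case both coefficients $c$ equal $1$. Before the step, (3.12) is at most $a'+1-3k$. After it, (3.12) is at least
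$$a'+\delta+1-3k-N_k/L_k=a'+1-3k+\delta/2.$$
Since (3.12) occurs with coefficient $2$, its gain covers the loss. This proves the existence of $T_0$.

Finally, let $T_0q=q$. For each argument $\xi$ in (3.11), nonexpansiveness and $\|T_0\xi\|=\|\xi\|$ give $\langle T_0\xi,q\rangle\ge\langle\xi,q\rangle$. Take $\xi=2o_0^k+p_t^k$ with $t$ fixed, and let $k\to\infty$. The vectors $o_0^k,o_1^k$ tend weakly to zero, and eventually $p_t^k=p_t:=1_{[\ell(t),\ell(t)+1]}\in H_0$. Thus $\langle p_t,q\rangle$ is nondecreasing in $t$. It tends to zero, so $\langle p,q\rangle\le0$. ∎

We next define test paths. For consecutive elements $s$ and $s+d$ of $E_k$, choose angles
$$0=\phi_0=\dots=\phi_{t_k}\le\phi_{t_k+1}\le\dots\le\phi_d=\pi/2.$$
For $n=s+1+t$ with $0\le t<d$, let $i=n-1-\min E_k$ and put
$$\begin{aligned}
\xi_n&=2o_i^k+\cos\phi_t\,p_t^k+\sin\phi_t\,e_{d-t}^k,\\
\tilde\xi_n&=2o_i^k+\cos\phi_{t+1}\,p_t^k+\sin\phi_{t+1}\,e_{d-t}^k.
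\end{aligned}$$
These vectors are defined on $I_k=(\min E_k,\max E_k]$. We complete the path by $\xi_{\max E_k+1}=2o_{N_k}^k+p$. All the vectors have norm $\sqrt5$, and for $n\in I_k$,
$$T_0\tilde\xi_n=\xi_{n+1},\qquad\langle p,\xi_{n+1}\rangle\ge0,\qquad\langle p,\xi_{n+1}\rangle=1\ \text{ if }n\in E_k.\tag{3.13}$$

**Lemma 3.5** *In (3.10), let $C=H$ and $w=bp$ with $b>0$. Suppose that each $TR_n$ is nonexpansive and fixes $0$, and that $\alpha(I_k)\le1$. Put*
$$\Delta_k=\sum_{n\in I_k}\|TR_n\xi_n-\xi_{n+1}\|.$$
*If $x_n\to0$, then $b\,\alpha(E_k\cap I_k)\le3\Delta_k+o(1)$.*

*Proof* Write
$$x_{n+1}-\xi_{n+1}=(TR_nx_n-TR_n\xi_n)+\big[TR_n\xi_n-\xi_{n+1}+\alpha_n(w-TR_nx_n)\big].$$
For large $k$ we have $\|x_{n+1}-\xi_{n+1}\|\le3$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives, uniformly on $I_k$,
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2+6\|TR_n\xi_n-\xi_{n+1}\|-2\alpha_n\langle w,\xi_{n+1}\rangle+o(1)\alpha_n.$$
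Sum over $I_k$. The squared distances at both ends equal $5+o(1)$, so (3.13) gives the result. ∎

**Theorem 3.2** *Let $\dim H\ge2$ and $\alpha_n\in[0,1)$. The following are equivalent.*

1. *Algorithm 3.1 converges strongly to $x^*$ for every choice of its other data and parameters, including the admissible sequence $\{R_n\}$.*
2. *Conditions (W1) and (W2) hold and, if $\dim H=\infty$, so does (W3).*

*Proof* Theorem 3.1 shows that (2) implies (1). Assume (1).

First let $C=K$ be a plane, identified with $\mathbb C$, and take $R_n=I$ and $w=1$ in (3.10). As in [4], the choice $T=0$ gives $\alpha_n\to0$, and the choice $T=I$, $x_0=0$ gives $\prod(1-\alpha_n)=0$. Thus (W1) holds. For $Tx=\bar\zeta x$ with $|\zeta|=1$ and $\zeta\ne1$, we have $x_n\to0$ and
$$\alpha_n\zeta^n=\zeta^nx_{n+1}-\zeta^{n-1}x_n+\alpha_n\zeta^{n-1}x_n.$$
Summing over a window gives (W2).

Now let $\dim H=\infty$, and suppose that (W3) fails. There are then $c,\Lambda>0$ and arbitrarily late sets $E$, each contained in an interval of weight at most $1$, with $\alpha(E)\ge2c$ and $\operatorname{cap}(E)\le\Lambda$.

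Having chosen $E_1,\dots,E_{k-1}$, take such an $E$ beyond them, so late that $(2t_k\Lambda+1)\max_E\alpha_n\le c$. Delete every point of $E$ that is followed by a gap smaller than $2t_k$. At most $2t_k\Lambda$ points are deleted. The remaining set $E_k$ has all gaps at least $2t_k$, and
$$\operatorname{cap}(E_k)\le\Lambda,\qquad\alpha(E_k\cap I_k)\ge c,\qquad\alpha(I_k)\le1.$$

Apply the construction above. In a gap of length $d$, use equal angle increments $\psi=\pi/(2(d-t_k))$ from $t=t_k$ onward. Let $C=H$, $T=T_0$ and $K=(\bigoplus_{k\ge1}H_k)^\perp$. For $n\in I_k$, let $f_n$ be the component of $\tilde\xi_n$ in $H_k$. For all other $n$, put $f_n=0$. Let $R_n$ be the orthogonal projection onto $K\oplus\mathbb Rf_n$.

Condition (R1) holds with $\kappa=1$. Condition (R2) holds because the range of $R_n$ is orthogonal to any fixed $H_k$, $k\ge1$, for large $n$. By Lemma 3.4, $x^*=P_\Omega(bp)=0$ for every $b>0$.

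For $t<t_k$ we have $R_n\xi_n=\tilde\xi_n$. For $t\ge t_k$, the $H_k$-components of $\xi_n$ and $\tilde\xi_n$ are unit vectors at angle $\psi$, so $\|R_n\xi_n-\tilde\xi_n\|=1-\cos\psi\le\psi^2/2$. By (3.13), a gap of length $d$ contributes at most
$$\frac{\pi^2}{8(d-t_k)}\le\frac3d$$
to $\Delta_k$. Hence $\Delta_k\le3\Lambda$. Lemma 3.5 now gives $bc\le9\Lambda$ for every $b>0$, a contradiction. ∎

## 4 Applications

We return to method (1.3). In this section $K=\mathrm{GMEP}\cap VI(C,A)$, and Assumption 2.1, the standing hypotheses of Section 3, and (a) and (b) are in force. The step sizes $r_n,\lambda_n$ are arbitrary sequences in compact subintervals of $(0,2\theta)$ and $(0,2\theta')$.

**Corollary 4.1** *Assume (W1) and*
$$\sum_{n\in J_k}|\alpha_{n+1}-\alpha_n|\to0\quad\text{for every window sequence}.\tag{4.1}$$
*Then the sequence of (1.3) converges strongly to $x^*$.*

*Proof* Summation by parts gives (W2). For (W3), let $E_k\subset J_k$ with $\operatorname{cap}(E_k)\le\Lambda$, and fix an integer $L\ge1$. At most $L\Lambda+1$ points of $E_k$ are last or are followed by a gap smaller than $L$. Their total weight tends to zero. For the other points $s$, the intervals $[s,s+L)$ are disjoint subsets of $J_k$, and
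$$\alpha_s\le\frac1L\,\alpha([s,s+L))+\sum_{s\le n<s+L}|\alpha_{n+1}-\alpha_n|.$$
Thus $\limsup_k\alpha(E_k)\le1/L$ for every $L$. Apply Lemma 2.3 and Theorem 3.1. ∎

Condition (4.1) holds if $|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+\delta_n$ with $\delta_n\ge0$ summable. Corollary 4.1 therefore contains Theorem 3.1 of [1], with no variation condition on $\beta_n,\gamma_n,r_n,\lambda_n$. Here we read the step conditions of [1] as keeping $r_n$ and $\lambda_n$ away from the endpoints of their ranges, as the proof there requires.

**Corollary 4.2** *Let $\dim H\ge2$ and $\alpha_n\le m_n$, where $\{m_n\}$ is nonincreasing and $\sum m_n^2<\infty$. Then (W3) holds. Consequently, (1.3) converges strongly to $x^*$ for all choices of its other data and parameters if and only if (W1) and (W2) hold.*

*Proof* For $E=\{s_1<s_2<\cdots\}$, the Cauchy–Schwarz inequality gives
$$\alpha(E)\le m_{s_1}+\operatorname{cap}(E)^{1/2}\Big(\sum_{i\ge2}(s_i-s_{i-1})m_{s_i}^2\Big)^{1/2}\le m_{s_1}+\operatorname{cap}(E)^{1/2}\Big(\sum_{n>s_1}m_n^2\Big)^{1/2}.$$
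This proves (W3), and Theorem 3.1 gives sufficiency. The planar examples in Theorem 3.2 are instances of (1.3), which gives necessity. ∎

**Example 4.1** Let $\alpha_n=(2+\cos n^2)/(4(n+1))$. For $|\zeta|=1$ and $\zeta\ne1$, Weyl's equidistribution theorem gives $\sum_{n\le N}(2+\cos n^2)\zeta^n=o(N)$. On a window, $\sum1/(n+1)\le4$, so summation by parts gives (W2). Hence (1.3) converges by Corollary 4.2. Condition (4.1) fails on the windows $[N,2N]$, because $(\cos(n+1)^2-\cos n^2)^2$ has mean value $1$.

Corollary 4.2 covers $\alpha_n=O(n^{-a})$ for every $a>1/2$. The next theorem shows that its conclusion fails for every $a<1/2$.

**Theorem 4.1** *Let $\dim H=\infty$, and let $h_n>0$ tend to infinity. There are weights satisfying (W1), (W2) and $\sqrt n\,\alpha_n\le h_n$, and an instance of (1.3), for which $\{x_n\}$ does not converge strongly to $x^*$. In this instance:*

- *$C=H$, $A=D=0$, $\varphi=0$ and $\beta_n=\gamma_n=0$;*
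- *$F_1(x,y)=\langle Bx,y-x\rangle$ for one bounded skew-adjoint linear operator $B$;*
- *$\lambda_n=1$, $1\le r_n\le2$ and $r_n\to1$.*

*Proof* We first choose the sets $E_k$ recursively. Given the earlier sets, put
$$D_k=L_{k-1}+2k,\qquad b_k=t_k+k+2kD_k.$$
For an integer $m_k\ge\max(2,k^{k+2})$, to be taken large, let
$$a_k=k^3b_km_k,\qquad d_k=t_k+k+2kD_ka_k\le b_ka_k.$$
List all $k^k$ words of length $k$ over $\{0,\dots,k-1\}$ one after another. Repeat this list periodically to get a sequence $j_0,j_1,\dots$, and define
$$E_k=\{m_k^2+id_k+j_i:0\le i<m_k\}.$$
All gaps of $E_k$ lie in $(d_k-k,d_k+k)$, so they exceed $t_k$. Moreover,
$$N_k\le m_kd_k,\qquad E_k\subset[m_k^2,(1+k^3b_k^2)m_k^2].$$
Since $b_k$ does not depend on $m_k$, we can take $m_k$ so large that $\min E_k>\max E_{k-1}+1$ and $\sqrt n/m_k\le h_n$ on $E_k$. Put $\alpha_n=1/m_k$ on $E_k$ and $\alpha_n=0$ elsewhere. The required bound and (W1) hold.

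Next we verify (W2). Fix $\zeta\neq1$ with $|\zeta|=1$, and recall that $c_k(\zeta)=k^{-1}\sum_{j<k}\zeta^j\to0$. The mean of $|\sum_{i<k}\zeta^{id_k+l_i}|^2$ over all words $(l_0,\dots,l_{k-1})$ is at most $k+k^2|c_k(\zeta)|^2$. A run of consecutive points of $E_k$ consists of full periods and at most $2k^{k+1}$ further points. By the Cauchy–Schwarz inequality, the sum of $\alpha_n\zeta^n$ over such a run has modulus at most
$$\big(k^{-1}+|c_k(\zeta)|^2\big)^{1/2}+2/k,$$
which tends to zero. A window meets at most two of the sets $E_k$, since each has weight $1$. Thus (W2) holds.

We now define $B$. Consider the $2ka_k$ numbers $t=t_k+iD_k$ with $0\le i<2ka_k$. Assign to the integers $d\in(d_k-k,d_k+k)$ pairwise disjoint sets $Z_d$, each consisting of $a_k$ of these numbers. The vectors
$$p_t^k,\quad e_{d-t}^k\qquad(t\in Z_d,\ |d-d_k|<k)$$
form an orthonormal system in $H_k$. Indeed, $d-t\ge1$, the spacing $D_k\ge L_{k-1}$ separates the supports of the $p_t^k$, and $D_k\ge2k$ makes the indices $d-t$ distinct.

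Put $\epsilon_k=\pi k/(2a_k)$ and define
$$Bp_t^k=-\epsilon_ke_{d-t}^k,\qquad Be_{d-t}^k=\epsilon_kp_t^k\qquad(t\in Z_d).$$
Let $B$ vanish on the orthogonal complement of all these vectors. Then $B$ is bounded and skew-adjoint, and its restriction to $H_k$ has norm $\epsilon_k$. The bifunction $F_1$ satisfies Assumption 2.1, with $\mathrm{GMEP}=\ker B$ and $R_n=(I+r_nB)^{-1}$. Since $A=D=0$, we may take $\theta=\theta'=2$.

Use the data of (3.10) with $w=p$ and $T=T_0\circ\exp(B)$. The mapping $T$ is nonexpansive, and $\Omega=\ker B\cap\operatorname{Fix}(T_0)$. By Lemma 3.4, $x^*=0$.

In a gap of $E_k$ from $s$ to $s+d$, put $r_{s+1+t}=1+1/k$ for $t\in Z_d$. Put $r_n=1$ at all other times. Choose the angles of the test path by
$$\phi_{t+1}-\phi_t=(r_{s+1+t}-1)\epsilon_k.$$
Their total increase is $a_k\epsilon_k/k=\pi/2$, and $\tilde\xi_n=\exp(-(r_n-1)B)\xi_n$.

For a bounded skew-adjoint $X$, comparison of both operators with $I-X$ gives $\|(I+X)^{-1}-\exp(-X)\|\le\frac32\|X\|^2$. The operator $B$ vanishes on $H_0$, and the $H_k$-component of $\xi_n$ has norm at most $1$. By (3.13),
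$$\|TR_n\xi_n-\xi_{n+1}\|\le\|(I+r_nB)^{-1}\xi_n-\exp(-r_nB)\xi_n\|\le6\epsilon_k^2.$$
Therefore
$$\Delta_k\le6\epsilon_k^2m_kd_k\le\frac{15k^2b_km_k}{a_k}=\frac{15}k\to0.$$
On the other hand, $\alpha(E_k\cap I_k)=1-1/m_k\to1$. Lemma 3.5 shows that $x_n\not\to0$. ∎

**Remark 4.1** The zero weights in this example are inessential. Adding a sufficiently small positive summable sequence to $\{\alpha_n\}$ preserves (W1) and (W2). The proof of Lemma 3.5 needs only that $\alpha(I_k)$ be bounded, so convergence still fails.

## 5 Conclusions

The method of Bnouhachem and Chen converges strongly under (W1)–(W3), with no variation condition on its other parameters. Over all admissible inner steps, these three conditions are necessary and sufficient in every infinite-dimensional Hilbert space. In finite dimension at least two, (W1) and (W2) are necessary and sufficient.

When the operators are fixed and only $r_n$ and $\lambda_n$ vary, we have shown that (W3) cannot be omitted and that the exponent $1/2$ is sharp. We have not shown that every sequence violating (W3) fails in this smaller class. Its exact criterion for general weights is left open.

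## References

1. Bnouhachem, A, Chen, Y: An iterative method for a common solution of generalized mixed equilibrium problems, variational inequalities, and hierarchical fixed point problems. Fixed Point Theory Appl. 2014, 155 (2014)
2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12, 1401–1432 (2008)
3. Karahan, I: An explicit iterative method to solve generalized mixed equilibrium problem, variational inequality problem and hierarchical fixed point problem for a nearly nonexpansive mapping. arXiv:1409.4662
4. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. 73, 957–961 (1967)
5. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. 58, 486–491 (1992)
6. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. 66, 240–256 (2002)
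7. Cho, YJ, Kang, SM, Zhou, H: Some control conditions on iterative methods. Commun. Appl. Nonlinear Anal. 12, 27–34 (2005)
8. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. 92, 602–613 (2009)
9. Suzuki, T: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. 135, 99–106 (2007)
10. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881
11. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
12. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
13. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. 26, 248–264 (2001)
14. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris 280, 1511–1514 (1975)
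15. Blum, J, Eisenberg, B: Generalized summing sequences and the mean ergodic theorem. Proc. Am. Math. Soc. 42, 423–429 (1974)
16. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. 22, 81–86 (1975)
17. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35–61 (2004)
18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
19. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press (1990)
20. Katznelson, Y: An Introduction to Harmonic Analysis, 3rd edn. Cambridge University Press (2004)
21. Burago, D, Burago, Y, Ivanov, S: A Course in Metric Geometry. American Mathematical Society (2001)
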